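\documentclass[11pt]{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}


\begin{document}

\title{Short Proofs of Depth Bounds for Decision Trees Derived from Decision Rule Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A decision tree can be used to find out which rules of a decision rule system apply to an input. Durdymyradov and Moshkov bounded the minimum depth of such trees, for six versions of this task, in terms of the number of attributes, the maximum rule length, and the maximum number of values of an attribute. We prove both of their theorems in full, without induction. The three difficult steps are replaced by an average over inputs, a count of tree nodes, and one explicit construction. The resulting inequalities are somewhat stronger than the original ones. For the task of finding all applicable rules, the same method gives the exact value of the least depth possible with given parameters.
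\end{abstract}

\section{Introduction\label{S1}}

Decision trees \cite{BreimanFOS84} and systems of decision rules \cite{FurnkranzGL12} are two standard ways to describe how a decision depends on attribute values. Suppose that a rule system is given and that the values in an input must be queried one at a time. We may want one rule that applies to the input, one such rule for each attainable decision, or all such rules. The input may be limited to the values mentioned in the system, or it may be arbitrary. This gives six problems, and the number of queries needed for each is the minimum depth of a decision tree.

Earlier work relevant to this paper falls into three groups:

\begin{itemize}
\item Moshkov \cite{Moshkov98,Moshkov01} studied the problem of finding all applicable rules. Durdymyradov and Moshkov \cite{DM23} treated all six problems for systems with $n$ attributes, maximum rule length $d$, and maximum number of attribute values $k$. Their Theorem 1 gives the largest possible value of the minimum depth. Their Theorem 2, the harder result, determines or estimates the smallest one.

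\item The subject was developed further in the algorithmic paper \cite{DM24} and in the books \cite{Book1,Book2}.

\item For Boolean functions, there is a related theory of how many variables a function of small complexity can depend on \cite{NisanS94,Wegener85,Wellens20}. We borrow from it the averaging method of Nisan and Szegedy and the monotone address function of Wegener.
\end{itemize}

The only complete proof of the two theorems that we have seen is the one in \cite{DM23}, and all comparisons below refer to it; we have not consulted the texts of \cite{Book1,Book2,Moshkov98,Moshkov01}. That proof has three inductions on $d$ at its core (Lemmas 19, 22, and 23 of \cite{DM23}). They rely on restrictions of systems and trees, passage to subsystems, node covers of hypergraphs, and some calculus. We use none of these tools. The inductions are replaced by the following observations:

\begin{itemize}
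\item On a uniformly random input, a tree that finds all applicable rules queries each attribute with probability at least $k^{1-d}$. So its depth is at least $n/k^{d-1}$.

\item Suppose that the system is reduced and inputs are arbitrary. Then each attribute is queried at some node that is reached with at most $d-1$ answers other than ``a value not mentioned in the system''. A tree of depth $h$ has at most $k^{d-1}h^{d}$ such nodes.

\item Shallow trees exist for a system in which $d-1$ equations of a rule serve as an address for its last attribute. This one construction serves both of the preceding settings.
\end{itemize}

The paper is self-contained, and citations are given only for credit. Section \ref{S2} fixes the notation, and Section \ref{S3} contains three auxiliary statements. The two theorems are proved in Sections \ref{S4} and \ref{S5}. The latter section ends with two refinements that are not needed for the theorems. Section \ref{S6} is a short conclusion.

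\section{Main Definitions and Notation\label{S2}}

The notions in this section are those of \cite{DM23}. The words ``confirms'' and ``refutes'' are added for brevity.

\subsection{Decision Rule Systems}

Let $\omega=\{0,1,2,\ldots\}$ and $E_k=\{0,\ldots,k-1\}$. The symbols $a_i$, $i\in\omega$, are called \emph{attributes}.

\begin{definition}
A \emph{decision rule} $r$ of \emph{length} $m\ge 0$ has the form
\[
(a_{i_1}=\delta_1)\wedge\cdots\wedge(a_{i_m}=\delta_m)\rightarrow\sigma
\]
with distinct attributes and $\delta_1,\ldots,\delta_m,\sigma\in\omega$. It is identified by its \emph{left-hand side} $K(r)=\{a_{i_1}=\delta_1,\ldots,a_{i_m}=\delta_m\}$ and its \emph{decision} $\sigma$. A \emph{system} is a finite nonempty set of rules.
\end{definition}

For a system $S$, let $A(S)$ be the set of attributes that occur in it. We consider only systems with $A(S)\ne\emptyset$. Let $V_S(a)$ be the set of values that occur with the attribute $a$, and let $EV_S(a)=V_S(a)\cup\{\ast\}$, where $\ast$ stands for any other value. An equation $a=\delta$ is \emph{numerical} if $\delta\neq\ast$. The \emph{parameters} of $S$ are the triple $(n,d,k)$, where $n=|A(S)|$, $d$ is the maximum length of a rule, and $k=\max_a|V_S(a)|$. Throughout the paper, $n,d,k$ are positive integers with $d\le n$.

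An \emph{input} is a set of equations $x=\{a=\delta_a:a\in A(S)\}$ with $\delta_a\in V_S(a)$. In an \emph{extended input}, $\delta_a\in EV_S(a)$. A rule $r$ is \emph{realizable} for $x$ if $K(r)\subseteq x$.

\subsection{Decision Trees}

\begin{definition}
A \emph{decision tree over} $S$ is a finite rooted tree whose terminal nodes are labeled with subsets of $S$ and whose other nodes, called \emph{working}, are labeled with attributes from $A(S)$. In an \emph{o-tree}, a node labeled with $a$ has one outgoing edge for each element of $V_S(a)$. In an \emph{e-tree}, it has one for each element of $EV_S(a)$.
\end{definition}

A \emph{complete path} $\xi$ leads from the root to a terminal node. It \emph{queries} the attributes at its working nodes, and the edges it takes give a set of equations $K(\xi)$. The label of its terminal node is denoted by $\tau(\xi)$. The \emph{depth} of a tree is the maximum number of working nodes on a complete path. We place the root on level 1.

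A set of equations is \emph{inconsistent} if it gives some attribute two different values. We say that $\xi$ \emph{confirms} a rule $r$ if $K(r)\subseteq K(\xi)$, and that it \emph{refutes} $r$ if $K(r)\cup K(\xi)$ is inconsistent.

\begin{definition}
Let $C\in\{AR,AD,SR\}$. An o-tree \emph{solves} the problem $C(S)$, and an e-tree \emph{solves} the problem $EC(S)$, if each complete path $\xi$ with consistent $K(\xi)$ confirms all rules from $\tau(\xi)$ and satisfies the condition for $C$:

\begin{itemize}
\item $AR$ (All Rules): $\xi$ refutes each rule from $S\setminus\tau(\xi)$.

\item $AD$ (All Decisions): $\xi$ refutes each rule from $S$ whose decision does not occur in $\tau(\xi)$.

\item $SR$ (Some Rules): if $\tau(\xi)=\emptyset$, then $\xi$ refutes each rule from $S$.
\end{itemize}

The minimum depths of such trees are denoted by $h_C(S)$ and $h_{EC}(S)$.
\end{definition}

A repeated query can be skipped by following the branch given by the earlier answer. We therefore assume that no path queries an attribute twice, so that every $K(\xi)$ is consistent. Each input $x$ (each extended input, for an e-tree) determines a unique complete path $\xi(x)$ with $K(\xi(x))\subseteq x$. This path refutes no rule that is realizable for $x$.

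\subsection{Functions Characterizing Depth of Decision Trees}

\begin{definition}
A system is \emph{$SR$-reduced} if it has no rules $r',r$ with $K(r')\subsetneq K(r)$. It is \emph{$AD$-reduced} if it has no such pair with equal decisions.
\end{definition}

In particular, a system whose rules all have the same length is reduced in both senses.

\begin{definition}
For $C\in\{SR,ESR,AD,EAD,AR,EAR\}$, let $h_C(n,d,k)$ and $H_C(n,d,k)$ be the minimum and the maximum of $h_C(S)$ over all systems with parameters $(n,d,k)$. The functions $h_C^R(n,d,k)$ and $H_C^R(n,d,k)$ are defined likewise, using only $SR$-reduced systems for $C\in\{SR,ESR\}$ and only $AD$-reduced systems for $C\in\{AD,EAD\}$.
\end{definition}

\section{Auxiliary Statements\label{S3}}

We begin with the elementary relations between the problems.

\begin{lemma}
\label{L1} For any system $S$ with $n$ attributes and any $C\in\{AR,AD,SR\}$, we have $h_C(S)\le h_{EC}(S)\le n$. Moreover, $h_{AD}(S)\le h_{AR}(S)$.
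\end{lemma}

\begin{proof}
Deleting the $\ast$-branches from a tree solving $EC(S)$ leaves a tree solving $C(S)$. The e-tree that queries all attributes and returns all confirmed rules satisfies the condition for $AR$, and this condition implies the other two.
\end{proof}

Reducedness enters the lower bounds only through the next lemma. It isolates an argument used in Lemmas 8 and 17 of \cite{DM23}.

\begin{lemma}
\label{L2} Let $C\in\{SR,AD\}$, let $S$ be $C$-reduced, and let $\xi$ be a complete path in a tree solving $C(S)$ or $EC(S)$. If $\xi$ does not refute a rule $r\in S$ and all numerical equations from $K(\xi)$ belong to $K(r)$, then $\xi$ confirms $r$.
\end{lemma}

\begin{proof}
Since $r$ is not refuted, $\tau(\xi)$ contains a rule $r'$, which for $C=AD$ can be chosen with the same decision as $r$. The equations of $r'$ are numerical and belong to $K(\xi)$, so $K(r')\subseteq K(r)$. As $S$ is reduced, $K(r)=K(r')\subseteq K(\xi)$.
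\end{proof}

We now describe the construction.

\begin{lemma}
\label{L3} Let $m$ be an integer with $d-1\le m\le n$, and let $q=\binom{m}{d-1}k^{d-1}$. There exist a system $S$ with parameters $(n,d,k)$, all of whose rules have length $d$, and an e-tree of depth at most $m+\lceil (n-m)/q\rceil$ that solves $ESR(S)$ and $EAD(S)$. If $m=d-1$, then this tree also solves $EAR(S)$.
\end{lemma}

\begin{proof}
An \emph{address} is a set of equations that gives values from $E_k$ to exactly $d-1$ of the attributes $a_1,\ldots,a_m$. There are $q$ addresses. Split $a_{m+1},\ldots,a_n$ into possibly empty groups $B(\alpha)$ of size at most $\lceil (n-m)/q\rceil$, one for each address $\alpha$. All rules of $S$ have the decision $0$, and their left-hand sides are:

(i) all sets that give values from $E_k$ to exactly $d$ of the attributes $a_1,\ldots,a_m$;

(ii) all sets $\alpha\cup\{b=\delta\}$, where $\alpha$ is an address, $b\in B(\alpha)$, and $\delta\in E_k$.

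\noindent If $m\ge d$, then $a_1,\ldots,a_m$ occur in (i). If $m=d-1$, then $m<n$ and they occur in (ii). The remaining attributes occur in (ii), and $a_n$ always occurs with all $k$ values. So the parameters of $S$ are $(n,d,k)$.

The tree first queries $a_1,\ldots,a_m$. Let $\alpha$ be the set of numerical equations obtained. A rule is now refuted unless all its equations on $a_1,\ldots,a_m$ belong to $\alpha$. There are three cases:

\begin{itemize}
\item If $|\alpha|<d-1$, then all rules are refuted, and the tree returns $\emptyset$.

\item If $|\alpha|=d-1$, then only the rules (ii) with the address $\alpha$ remain. The tree queries the attributes from $B(\alpha)$ and returns all confirmed rules.

\item If $|\alpha|\ge d$, then some rule (i) is confirmed, and the tree returns it.
\end{itemize}

In the first two cases, the condition for $AR$ holds. In the third, the conditions for $SR$ and $AD$ hold, because $0$ is the only decision. The third case does not arise if $m=d-1$.
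\end{proof}

\begin{remark}
This system is a many-valued variant of the monotone address function of Wegener \cite{Wegener85}, with a group of attributes at each address. For $m=d-1$, it is essentially the system from Lemma 20 of \cite{DM23}. Rules that play the role of (i) also appear in the recursive construction in Lemma 23 of \cite{DM23}.
\end{remark}

\section{Unimprovable Upper Bounds\label{S4}}

In this section, we find the functions $H_C$ and $H_C^R$. Let $F=F(n,d,k)$ contain one rule for each way to give values from $E_k$ to exactly $d$ of the attributes $a_1,\ldots,a_n$, and let the decisions of these rules be pairwise different. This system has parameters $(n,d,k)$ and is reduced in both senses. We call a rule or an input \emph{zero} if all its equations have the value $0$.

\begin{lemma}
\label{L4} Both $H_{SR}^R(n,d,k)$ and $H_{SR}(n,d,k)$ are equal to $d$ if $d=1$ or $k=1$, and to $n$ otherwise.
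\end{lemma}

\begin{proof}
If $d=1$, then every answer to a single query in an o-tree confirms a rule. If $k=1$, then an o-tree confirms any chosen rule by querying its attributes. So $H_{SR}(n,d,k)\le d$ in these cases. On the other hand, some rule of $F$ is realizable for the zero input. The path of this input must then confirm a rule, so $h_{SR}(F)\ge d$.

Let $d,k\ge2$, and delete the zero rules from $F$. The remaining system is reduced, and each attribute still occurs with all values from $E_k$. In a tree solving $SR$ for this system, the path of the zero input confirms no rule and so must refute all of them. For each $i$, there is a rule whose only nonzero equation is $a_i=1$. To refute it, the path must query $a_i$. Hence the depth is at least $n$, which matches the upper bound from Lemma \ref{L1}.
\end{proof}

\begin{lemma}
\label{L5} $h_{AD}(F)=h_{ESR}(F)=n$.
\end{lemma}

\begin{proof}
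By Lemma \ref{L1}, it suffices to find a path that queries all attributes. In a tree solving $AD(F)$, the path of the zero input must return every zero rule, since the decisions are pairwise different. It confirms these rules and so queries all attributes.

In a tree solving $ESR(F)$, follow the path that answers $0$ to the first $d-1$ queries, as far as they are made, and $\ast$ to all later ones. It confirms no rule and so refutes all zero rules. Hence at most $d-1$ attributes fail to receive the value $\ast$. Since $d-1<n$, the answer $\ast$ does occur. Thus $d-1$ attributes have received $0$, and all others have received $\ast$.
\end{proof}

\begin{theorem}
\label{T1} Let $n,d,k$ be positive integers with $d\le n$. Then
\[
H_{SR}^{R}(n,d,k)=H_{SR}(n,d,k)=
\begin{cases}
1, & \text{if } d=1,\\
d, & \text{if } k=1,\\
n, & \text{if } k>1 \text{ and } d>1.
\end{cases}
\]
Moreover, $H_C^R(n,d,k)=H_C(n,d,k)=n$ for $C\in\{ESR,AD,EAD\}$, and $H_{AR}(n,d,k)=H_{EAR}(n,d,k)=n$.
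\end{theorem}

\begin{proof}
The first statement is Lemma \ref{L4}. For the other five problems, $n$ is an upper bound by Lemma \ref{L1}. The reduced system $F$ attains it by Lemmas \ref{L1} and \ref{L5}.
\end{proof}

\begin{remark}
This is Theorem 1 of \cite{DM23}, where the statements on $AR$ and $EAR$ are attributed to \cite{Moshkov98} and \cite{Moshkov01}. Lemma \ref{L4} and the first half of Lemma \ref{L5} apply the reasoning of Lemmas 12 and 13 of \cite{DM23} to a different example. The second half of Lemma \ref{L5} is the usual adversary argument for threshold functions.
\end{remark}

\section{Unimprovable Lower Bounds\label{S5}}

We turn to the functions $h_C$ and $h_C^R$, starting with the degenerate cases.

\subsection{Bounds on $h_{SR}$, $h_{AD}$, $h_{ESR}$, $h_{EAD}$, $h_{SR}^R$, and $h_{AD}^R$}

Let $F_0(n,d,k)$ be the system $F(n,d,k)$ with all decisions changed to $0$.

\begin{lemma}
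\label{L6} Let $C\in\{SR,AD\}$. Then $h_C(n,d,k)=h_{EC}(n,d,k)=0$. The value $h_C^R(n,d,k)$ is equal to $n$ if $d=n$, and to $1$ if $d<n$.
\end{lemma}

\begin{proof}
Add the rule $\rightarrow0$ of length $0$ to $F_0(n,d,k)$. The one-node tree that returns this rule solves both $C$ and $EC$. This proves the first statement.

Let $S$ be a $C$-reduced system with parameters $(n,d,k)$, and let $r\in S$ have length $d$. If a one-node tree solved $C(S)$, then by Lemma \ref{L2} its path would confirm $r$, which is impossible. So $h_C(S)\ge1$. If $d=n$, then $K(r)$ is an input. Its path confirms $r$ by Lemma \ref{L2}, so $h_C(S)=n$.

If $d<n$, then add the rule $(a_n=0)\rightarrow0$ to $F_0(n-1,d,k)$. The resulting system is reduced in both senses and has parameters $(n,d,k)$. The only value of $a_n$ is $0$, so an o-tree solves $C$ by querying $a_n$ and returning the added rule.
\end{proof}

\subsection{Bounds on $h_{AR}$ and $h_{EAR}$}

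\begin{lemma}
\label{L7} If $S$ has parameters $(n,d,k)$, then $h_{AR}(S)\ge\max\{d,\,n/k^{d-1}\}$.
\end{lemma}

\begin{proof}
Let a tree of depth $h$ solve $AR(S)$. Then each complete path confirms or refutes each rule. In particular, the path of an input for which a longest rule is realizable confirms that rule, so $h\ge d$.

Choose an input $x$ uniformly at random. Fix an attribute $a$ and a rule $r$ that contains it. With probability at least $k^{1-d}$, the input $x$ contains all equations of $r$ on the attributes other than $a$. When this happens, $\xi(x)$ can neither refute nor confirm $r$ without querying $a$. Therefore
\begin{equation}
\Pr[\,\xi(x)\text{ queries }a\,]\ge k^{1-d}\qquad\text{for each }a\in A(S). \label{E1}
\end{equation}
The sum of these $n$ probabilities is the expected number of queries, which is at most $h$.
\end{proof}

\begin{lemma}
\label{L8} $h_{EAR}(n,d,k)\le d+n/k^{d-1}$.
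\end{lemma}

\begin{proof}
Lemma \ref{L3} with $m=d-1$ gives a tree of depth at most $d-1+\lceil (n-d+1)/k^{d-1}\rceil$.
\end{proof}

\subsection{Bounds on $h_{ESR}^R$ and $h_{EAD}^R$}

Put $\rho=(nk)^{1/d}/k$, so that $n=k^{d-1}\rho^{d}$.

\begin{lemma}
\label{L9} Let $C\in\{SR,AD\}$, and let $S$ be a $C$-reduced system with parameters $(n,d,k)$. Then $h_{EC}(S)\ge\max\{d,\rho\}$.
\end{lemma}

\begin{proof}
Let a tree of depth $h$ solve $EC(S)$. For $r\in S$, complete $K(r)$ to an extended input $x_r$ by giving the value $\ast$ to all other attributes. By Lemma \ref{L2}, the path $\xi(x_r)$ confirms $r$. In particular, $h\ge d$.

Each attribute $a$ occurs in some rule $r$ and is therefore queried on $\xi(x_r)$. The numerical answers that precede this query come from the other equations of $r$. Thus each of the $n$ attributes labels a working node that is reached with at most $d-1$ numerical answers.

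We count such nodes. A working node reached with exactly $j-1$ numerical answers is determined by two pieces of data. The first is the $j$-element subset of $\{1,\ldots,h\}$ formed by the levels at which these answers were given and the level of the node itself. The second is the sequence of these answers, with at most $k$ choices for each. Hence
\begin{equation}
n\le k^{d-1}\sum_{j=1}^{d}\binom{h}{j}. \label{E2}
\end{equation}
The sum is at most $h^d$, because each nonempty subset of $\{1,\ldots,h\}$ with at most $d$ elements is the set of entries of some $d$-tuple. So $\rho\le h$.
\end{proof}

\begin{lemma}
\label{L10} If $C\in\{SR,AD\}$, then $h_{EC}^R(n,d,k)\le d\lceil\rho\rceil$.
\end{lemma}

\begin{proof}
Put $t=\lceil\rho\rceil\ge1$. If $n\le dt$, then Lemma \ref{L1} suffices. Otherwise, apply Lemma \ref{L3} with $m=(d-1)t$; the system it gives is reduced in both senses. Choosing one element from each of $d-1$ blocks of size $t$ shows that $\binom{m}{d-1}\ge t^{d-1}$. Hence $qt\ge k^{d-1}t^d\ge n$, and the depth is at most $m+t=dt$.
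\end{proof}

\subsection{Theorem on Lower Bounds}

\begin{theorem}
\label{T2} Let $n,d,k$ be positive integers with $d\le n$. Then

(a) $h_{SR}(n,d,k)=h_{AD}(n,d,k)=h_{ESR}(n,d,k)=h_{EAD}(n,d,k)=0$.

(b) If $k=1$ or $d=1$, then $h_{AR}(n,d,k)=h_{EAR}(n,d,k)=n$. In all cases,
\[
\max\left\{d,\frac{n}{k^{d-1}}\right\}\le h_{AR}(n,d,k)\le h_{EAR}(n,d,k)\le d+\frac{n}{k^{d-1}}.
\]

(c) $h_{SR}^R(n,d,k)=h_{AD}^R(n,d,k)=\begin{cases} n, & \text{if } d=n,\\ 1, & \text{if } d\ne n.\end{cases}$

(d) $\max\left\{d,\frac{(nk)^{1/d}}{k}\right\}\le h_{ESR}^R(n,d,k)\le d\left\lceil\frac{(nk)^{1/d}}{k}\right\rceil$.

(e) $\max\left\{d,\frac{(nk)^{1/d}}{k}\right\}\le h_{EAD}^R(n,d,k)\le d\left\lceil\frac{(nk)^{1/d}}{k}\right\rceil$.
\end{theorem}

\begin{proof}
Lemma \ref{L6} gives (a) and (c). Lemmas \ref{L1}, \ref{L7}, and \ref{L8} give the inequalities in (b). If $k=1$ or $d=1$, then the lower bound in (b) is $n$, which is also an upper bound by Lemma \ref{L1}. Lemmas \ref{L9} and \ref{L10} give (d) and (e).
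\end{proof}

\begin{remark}
This theorem implies Theorem 2 of \cite{DM23}. There, the lower bound in (b) has $n(k-1)/k^d$ in place of $n/k^{d-1}$, and the bounds in (d) and (e) are $\max\{d,\rho-d\}$ and $2d\lceil\rho\rceil$. The original form of (b) is attributed in \cite{DM23} to \cite{Moshkov98,Moshkov01}.
\end{remark}

\begin{remark}
Lemma \ref{L6} follows Lemmas 16 and 17 of \cite{DM23}. Lemma \ref{L7} follows the scheme of Nisan and Szegedy \cite{NisanS94}, who bound the influence of each relevant variable from below and the total influence from above. The inputs $x_r$ were used in Lemma 8 of \cite{DM23} to show that $h\ge d$, and in Lemma 4 of \cite{DM24} to bound the number of terminal nodes from below. Counting paths with few exceptional answers is a standard device in search problems. Lemma \ref{L9} combines the two and counts working nodes.
\end{remark}

\subsection{Two Refinements}

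The proofs of both theorems are now complete. We add two further consequences of (\ref{E1}) and (\ref{E2}). The first closes the gap in Theorem \ref{T2}(b). Its construction adapts the familiar tree with a different variable at every node (see \cite[Section 3.7]{Wellens20}).

\begin{proposition}
\label{P1} Let $n,d,k$ be positive integers with $d\le n$. Put $N=\sum_{i=1}^{d-1}k^{i-1}$ and $t=\max\{1,\lceil (n-N)/k^{d-1}\rceil\}$. Then
\[
h_{AR}(n,d,k)=h_{EAR}(n,d,k)=d-1+t.
\]
\end{proposition}

\begin{proof}
Let a tree of depth $h$ solve $AR(S)$ for a system with parameters $(n,d,k)$. Then $h\ge d$ by Lemma \ref{L7}. Levels $1,\ldots,d-1$ contain at most $N$ nodes, so at least $n-N$ attributes do not occur on these levels. A path queries at most $h-d+1$ of these attributes. Summing (\ref{E1}) over them gives $h-d+1\ge(n-N)/k^{d-1}$. Thus $h\ge d-1+t$.

For the upper bound, note that $d\le n\le N+tk^{d-1}$. So we can split $n$ attributes into nonempty sets $A_1,\ldots,A_d$ with $|A_i|\le k^{i-1}$ for $i<d$ and $|A_d|\le tk^{d-1}$. Take the complete $k$-ary tree with $d-1$ levels of working nodes, and label the edges leaving each working node with the elements of $E_k$. For $i<d$, label the nodes on level $i$ with attributes from $A_i$, using all of them. Assign to each of the $k^{d-1}$ leaves $w$ a nonempty set $B(w)\subseteq A_d$ of size at most $t$, so that these sets cover $A_d$. For each leaf $w$, each $b\in B(w)$, and each $\delta\in E_k$, form a rule with the decision $0$ from the equations on the path to $w$ and the equation $b=\delta$. The resulting system $S$ has parameters $(n,d,k)$.

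To solve $EAR(S)$, follow this tree. An answer $\ast$ refutes all rules not yet refuted, and we return $\emptyset$. If we reach a leaf $w$, then the rules of all other leaves are refuted, and querying $B(w)$ confirms or refutes each remaining rule. This takes at most $d-1+t$ queries. Lemma \ref{L1} completes the proof.
\end{proof}

The second consequence is that the upper bounds in Theorem \ref{T2}(d) and (e) are tight up to an absolute constant.

\begin{proposition}
\label{P2} Let $n,d,k$ be positive integers with $d\le n$, and let $C\in\{SR,AD\}$. Then $h_{EC}^R(n,d,k)\ge d\lceil\rho\rceil/(e+1)$.
\end{proposition}

\begin{proof}
Let $h=h_{EC}^R(n,d,k)$. Since $h\ge d$, inequality (\ref{E2}) gives
\[
\rho^d\le\sum_{j=1}^d\binom hj\le\left(\frac hd\right)^d\left(1+\frac dh\right)^h\le\left(\frac{eh}{d}\right)^d.
\]
Hence $d\lceil\rho\rceil\le d\rho+d\le(e+1)h$.
\end{proof}

\section{Conclusion\label{S6}}

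We proved both theorems of \cite{DM23} by direct arguments and strengthened the inequalities in the second one. The same arguments determine $h_{AR}(n,d,k)$ and $h_{EAR}(n,d,k)$ exactly, and they determine $h_{ESR}^R(n,d,k)$ and $h_{EAD}^R(n,d,k)$ to within the factor $e+1$. We do not know the exact values of the last two functions in general.

\end{document}
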